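\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\begin{document}

\title{\textbf{A short proof of the chi-square limit of empirical
phi-divergence test statistics for two means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balakrishnan, Mart\'{\i}n and Pardo showed that, under finite variances, the
empirical phi-divergence test statistics for the difference of two means are
asymptotically chi-square. This paper derives their theorem from one
comparison: the optimal weights have a likelihood at least as large as that of
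the least-squares weights. No Lagrange multiplier, convex hull argument or
estimator of the nuisance mean is needed, and the same proof covers
multivariate populations.
\end{abstract}

\bigskip

\noindent\textbf{AMS Subject Classification: }62G10, 62G20.

\noindent\textbf{Keywords and phrases: }Empirical likelihood, Euclidean
likelihood, Phi-divergence measures, Two-sample problem.

\section{Introduction\label{sec1}}

Empirical likelihood, due to Owen (1988, 1990), gives likelihood ratio tests
with chi-square limits in the absence of a parametric model. Its use for
comparing means was developed by Owen (1991), Jing (1995), Liu et al. (2008)
and Wu and Yan (2012), among others, and a general account is given in Owen
(2001). For one population, Baggerly (1998) replaced the likelihood ratio by
power divergences. For two populations, Balakrishnan et al. (2016) proposed to
evaluate an arbitrary phi-divergence at the empirical likelihood weights, and
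found the limiting null distribution in their Theorem 2. The purpose of the
present paper is to give a simpler proof of that theorem.

Let $X_{1},\ldots,X_{m}$ and $Y_{1},\ldots,Y_{n}$ be independent random samples
from two populations with means $\mu$, $\mu+\delta$ and variances
$\sigma_{1}^{2}$, $\sigma_{2}^{2}$. For a given number $\delta_{0}$, the problem
is to test
\begin{equation}
H_{0}\text{: }\delta=\delta_{0}\quad\text{vs.}\quad H_{1}\text{: }\delta
\neq\delta_{0}. \label{test}
\end{equation}
We put $N=m+n$ and take limits as $m,n\rightarrow\infty$ with
\begin{equation}
m/N\longrightarrow\nu\in(0,1). \label{ass}
\end{equation}
The empirical likelihood weights $\widetilde{p}_{i}$, $\widetilde{q}_{j}$
maximize $\prod_{i}p_{i}\prod_{j}q_{j}$ over all $p_{i},q_{j}\geq0$ such that
\begin{equation}
\sum_{i=1}^{m}p_{i}=\sum_{j=1}^{n}q_{j}=1,\qquad\sum_{j=1}^{n}q_{j}Y_{j}
-\sum_{i=1}^{m}p_{i}X_{i}=\delta_{0}. \label{con}
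\end{equation}
This is the same as requiring the two weighted means to be $\mu$ and
$\mu+\delta_{0}$ and maximizing over $\mu$ as well.

The usual analysis of these weights goes through Lagrange multipliers.
Balakrishnan et al. (2016) take the order and the expansion of two multipliers
from the one-sample theory, expand the estimator of $\mu$, and then bound a
list of remainder terms. The parameter $\mu$ can be avoided by pooling the
samples into one sample of vectors, as in Wu and Yan (2012), but Owen's
one-sample argument must still be carried out. In the deterministic form given
by Peng and Schick (2013, Section 5), it places the origin inside a convex
hull, obtains a multiplier, bounds it, and linearizes the equation that it
solves. Duchi et al. (2021) and Namkoong (2026) are closer to our approach,
since they work with the weights themselves and compare with a least-squares
problem. Their limit theorems concern optimal values. The statistics considered
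here evaluate one divergence at the minimizer of another, so the minimizer has
to be located too.

We locate it with a single chain of inequalities, (\ref{key}) below, which
replaces all of the multiplier analysis. Its ingredients are known. The
comparison weights are those of the Euclidean likelihood of Owen (1991).
Multiplying the weights by a vector whose scalar product with them is fixed is
the usual proof of weak duality; see, for instance, Gao et al. (2026, Lemma
A.9). The function $x-1-\log x$ of such products, and the identity
$(1+z)(1-z)=1-z^{2}$, are standard in the analysis of Newton steps in interior
point methods (Roos et al., 2005). The contribution of this paper is to combine
them into a proof of the limit theorem. Apart from calculus, the proof uses
only the law of large numbers, the central limit theorem and Slutsky's theorem.

Section \ref{sec2} defines the statistics and states the results. Section
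\ref{sec3} treats $k$-dimensional populations and R\'{e}nyi's divergence. The
Appendix contains the two proofs.

\section{Asymptotic distribution of the test statistics\label{sec2}}

We collect the weights in the vector
\[
\bs{w}=(mp_{1},\ldots,mp_{m},nq_{1},\ldots,nq_{n})^{T},
\]
so that uniform weights correspond to $\bs{1}=(1,\ldots,1)^{T}$, and we write
$\Vert\cdot\Vert$ for the Euclidean norm. Let $\mathcal{W}\subset[0,\infty)^{N}$
be the compact convex set defined by (\ref{con}). The empirical likelihood
weights correspond to the maximizer $\widetilde{\bs{w}}$ of $\prod_{r=1}^{N}
w_{r}$ on $\mathcal{W}$.

Let $\phi:(0,\infty)\rightarrow\mathbb{R}$ be convex and twice differentiable
at $1$, with $\phi(1)=0$ and $\phi''(1)>0$. The empirical phi-divergence test
statistic of Balakrishnan et al. (2016) for (\ref{test}) is
\begin{equation}
T_{\phi}(\delta_{0})=\frac{2N}{\phi''(1)}D_{\phi},\qquad D_{\phi}=\frac{1}{N}
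\sum_{r=1}^{N}\widetilde{w}_{r}\,\phi\left(\frac{1}{\widetilde{w}_{r}}\right).
\label{T}
\end{equation}
The choice $\phi(x)=x\log x-x+1$ gives the empirical log-likelihood ratio. When
$\mathcal{W}$ contains no vector with all coordinates positive, $T_{\phi}
(\delta_{0})$ may be given any value. The proof shows that this event has
probability tending to zero.

To define the comparison weights, let $\bs{c}\in\mathbb{R}^{N}$ and
$d\in\mathbb{R}$ be given by
\begin{equation}
c_{i}=\frac{\overline{X}-X_{i}}{m},\qquad c_{m+j}=\frac{Y_{j}-\overline{Y}}
{n},\qquad d=\overline{X}-\overline{Y}+\delta_{0}, \label{cd}
\end{equation}
where $i=1,\ldots,m$, $j=1,\ldots,n$ and $\overline{X}$, $\overline{Y}$ are the
sample means. The constraints (\ref{con}) then read
\begin{equation}
\sum_{i=1}^{m}w_{i}=m,\qquad\sum_{j=1}^{n}w_{m+j}=n,\qquad\bs{c}^{T}\bs{w}=d.
\label{W}
\end{equation}
When $\bs{c}\neq\bs{0}$, their solution nearest to $\bs{1}$ is $\bs{1}+\bs{z}$,
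where
\begin{equation}
\bs{z}=\frac{d}{\Vert\bs{c}\Vert^{2}}\,\bs{c}. \label{z}
\end{equation}
Observe that $\Vert\bs{z}\Vert^{2}=d^{2}/\Vert\bs{c}\Vert^{2}$ is the squared
two-sample $z$-statistic, with divisors $m$ and $n$ in the sample variances. The
next lemma, which involves no probability, shows that $\widetilde{\bs{w}}$ is
close to $\bs{1}+\bs{z}$.

\begin{lemma}
\label{Lem}Let $\bs{z}\in\mathbb{R}^{N}$ be any vector with $\rho=(\sum_{r}
z_{r}^{4})^{1/2}\leq1/4$. Let $\mathcal{W}\subset[0,\infty)^{N}$ be any compact
convex set which contains $\bs{1}+\bs{z}$ and on which $\sum_{r}(1-z_{r})w_{r}$
is constant. Then $\prod_{r}w_{r}$ has a unique maximizer $\widetilde{\bs{w}}$
on $\mathcal{W}$, its coordinates are positive, and
\[
\Vert\widetilde{\bs{w}}-\bs{1}-\bs{z}\Vert\leq8\rho.
\]
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{Ap1}.
\end{proof}

\begin{theorem}[Balakrishnan et al., 2016]
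\label{Th}Assume $H_{0}$, (\ref{ass}) and $0<\sigma_{1}^{2}+\sigma_{2}^{2}
<\infty$. Then
\[
T_{\phi}(\delta_{0})=\Vert\bs{z}\Vert^{2}+o_{p}(1)\toL\chi_{1}^{2}.
\]
\end{theorem}

\begin{proof}
This is proved in Appendix \ref{Ap2}.
\end{proof}

\medskip

The case $\sigma_{1}^{2}=\sigma_{2}^{2}=0$ is tacitly excluded in the original
statement too, since then $T_{\phi}(\delta_{0})=0$ almost surely. None of the
following remarks is used in the proofs.

\begin{remark}
Balakrishnan et al. (2016) express the weights in the form
\[
\frac{1}{w_{i}^{\ast}}=1+\lambda_{1}(X_{i}-\mu^{\ast}),\qquad\frac{1}
{w_{m+j}^{\ast}}=1+\lambda_{2}(Y_{j}-\mu^{\ast}-\delta_{0}),
\]
with $m\lambda_{1}+n\lambda_{2}=0$. Every $\bs{w}^{\ast}\in\mathcal{W}$ of this
form is the maximizer $\widetilde{\bs{w}}$. Indeed, for all $\bs{w}
\in\mathcal{W}$,
\[
\sum_{r}\frac{w_{r}}{w_{r}^{\ast}}=N+(m\lambda_{1}+n\lambda_{2})\Big(\sum_{i}
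p_{i}X_{i}-\mu^{\ast}\Big)=N,
\]
so $\prod_{r}w_{r}\leq\prod_{r}w_{r}^{\ast}$ by the arithmetic-geometric mean
inequality.
\end{remark}

\begin{remark}
The expansion of $\widetilde{\mu}=\sum_{i}\widetilde{p}_{i}X_{i}$, on which the
original proof is built, is now a consequence. We have $\widetilde{\mu}
=\overline{X}-\sum_{i\leq m}c_{i}\widetilde{w}_{i}$. By Lemma \ref{Lem} and
Appendix \ref{Ap2}, replacing $\widetilde{w}_{i}$ by $1+z_{i}$ changes this by
at most $8\rho\Vert\bs{c}\Vert=o_{p}(N^{-1/2})$, with probability tending to
one. Hence
\[
\widetilde{\mu}=\overline{X}-\frac{\sigma_{1}^{2}/m}{\sigma_{1}^{2}/m+\sigma
_{2}^{2}/n}\,(\overline{X}-\overline{Y}+\delta_{0})+o_{p}(N^{-1/2}).
\]
\end{remark}

\section{Further extensions\label{sec3}}

\subsection{Extension to $k$-dimensional populations}

Let the observations and $\bs{\delta}_{0}$ lie in $\mathbb{R}^{k}$. Assume
$H_{0}$ and (\ref{ass}), and suppose that the covariance matrices
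$\bs{\Sigma}_{1}$, $\bs{\Sigma}_{2}$ are finite and have a positive definite
sum. Formula (\ref{cd}) now defines vectors $\bs{c}_{r},\bs{d}\in
\mathbb{R}^{k}$, and the last constraint in (\ref{W}) is $\sum_{r}w_{r}
\bs{c}_{r}=\bs{d}$. With $\bs{V}=\sum_{r}\bs{c}_{r}\bs{c}_{r}^{T}$ and
$\bs{\Gamma}=\bs{\Sigma}_{1}/\nu+\bs{\Sigma}_{2}/(1-\nu)$, the three limits in
(\ref{lim}) below become
\[
\sqrt{N}\bs{d}\toL\mathcal{N}(\bs{0},\bs{\Gamma}),\qquad N\bs{V}\toP\bs{\Gamma
},\qquad\sqrt{N}\max_{r}\Vert\bs{c}_{r}\Vert\toP0.
\]
Thus $\bs{V}$ is invertible with probability tending to one, and $z_{r}
=\bs{c}_{r}^{T}\bs{V}^{-1}\bs{d}$ satisfies
\[
\Vert\bs{z}\Vert^{2}=\bs{d}^{T}\bs{V}^{-1}\bs{d}\toL\chi_{k}^{2},\qquad\max
_{r}|z_{r}|\toP0.
\]
The vector $\bs{1}+\bs{z}$ satisfies the linear constraints, and $\sum_{r}
(1-z_{r})w_{r}=N-\bs{d}^{T}\bs{V}^{-1}\bs{d}$ on $\mathcal{W}$. The rest of
Appendix \ref{Ap2} applies unchanged and gives $T_{\phi}(\bs{\delta}_{0})
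\toL\chi_{k}^{2}$.

\subsection{Extension to R\'{e}nyi's divergence}

Let $h(0)=0$ and $h'(0)>0$. Since $D_{\phi}=O_{p}(N^{-1})$, we have, for every
fixed $k\geq1$,
\[
\frac{2N}{\phi''(1)h'(0)}\,h(D_{\phi})=T_{\phi}(\bs{\delta}_{0})\{1+o_{p}
(1)\}\toL\chi_{k}^{2}.
\]
Here $h$ must be applied to $D_{\phi}$, which tends to zero, and not to
$T_{\phi}$. R\'{e}nyi's divergence of order $a\neq0,1$ is the case
\[
h(x)=\frac{\log\{1+a(a-1)x\}}{a(a-1)},\qquad\phi(x)=\frac{x^{a}-a(x-1)-1}
{a(a-1)};
\]
see Pardo (2006).

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{Lem}\label{Ap1}}

Since $z_{r}^{2}\leq\rho\leq1/4$, we have $1\pm z_{r}\geq1/2$. In particular
the product $\prod_{r}w_{r}$ is positive at $\bs{1}+\bs{z}\in\mathcal{W}$. A
maximizer $\widetilde{\bs{w}}$ exists by compactness, therefore has positive
coordinates, and is unique because $\sum_{r}\log w_{r}$ is strictly concave.

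Put $x_{r}=(1-z_{r})\widetilde{w}_{r}$ and compare these numbers with
$(1-z_{r})(1+z_{r})=1-z_{r}^{2}$. By hypothesis the two families have the same
sum, and by maximality the product of the first is at least that of the second.
With $g(x)=x-1-\log x\geq0$, this gives the middle inequality in
\begin{equation}
\sum_{r}(\sqrt{x_{r}}-1)^{2}\ \leq\ \sum_{r}g(x_{r})\ \leq\ \sum_{r}
g(1-z_{r}^{2})\ \leq\ \sum_{r}z_{r}^{4}=\rho^{2}. \label{key}
\end{equation}
The first inequality holds because $g(x)-(\sqrt{x}-1)^{2}=2g(\sqrt{x})$, and
the last because $g(1-s)=s^{2}/2+s^{3}/3+\cdots\leq s^{2}$ for $0\leq s\leq1/2$.

By (\ref{key}), $\sqrt{x_{r}}\leq2$, and so $|x_{r}-1|\leq3|\sqrt{x_{r}}-1|$.
Consequently
\[
|\widetilde{w}_{r}-1-z_{r}|=\frac{|x_{r}-1+z_{r}^{2}|}{1-z_{r}}\leq
6|\sqrt{x_{r}}-1|+2z_{r}^{2},
\]
and the triangle inequality yields $\Vert\widetilde{\bs{w}}-\bs{1}-\bs{z}
\Vert\leq6\rho+2\rho$.\ \rule{0.5em}{0.5em}

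\subsection{Proof of Theorem \ref{Th}\label{Ap2}}

Let $\tau^{2}=\sigma_{1}^{2}/\nu+\sigma_{2}^{2}/(1-\nu)>0$. Then
\begin{equation}
\sqrt{N}d\toL\mathcal{N}(0,\tau^{2}),\qquad N\Vert\bs{c}\Vert^{2}\toP\tau
^{2},\qquad\sqrt{N}\max_{r}|c_{r}|\toP0. \label{lim}
\end{equation}
The first two limits follow from the central limit theorem and the law of large
numbers. For the third, $|c_{i}|\leq2\max_{l}|X_{l}-\mu|/m$ when $i\leq m$, and
for every $\varepsilon>0$ the usual union bound gives
\[
\Pr\Big(\max_{l}|X_{l}-\mu|>\varepsilon\sqrt{m}\Big)\leq\varepsilon^{-2}
E\big[(X_{1}-\mu)^{2}\,\mathrm{I}(|X_{1}-\mu|>\varepsilon\sqrt{m})\big]
\longrightarrow0.
\]
The second sample is treated in the same way. By (\ref{lim}), $\bs{c}\neq\bs{0}$
with probability tending to one, and Slutsky's theorem applied to (\ref{z})
gives
\begin{equation}
\Vert\bs{z}\Vert^{2}\toL\chi_{1}^{2},\qquad\max_{r}|z_{r}|\toP0,\qquad\rho
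\leq\Vert\bs{z}\Vert\max_{r}|z_{r}|\toP0. \label{zlim}
\end{equation}

The coordinates of $\bs{c}$ sum to zero within each sample, so $\bs{1}+\bs{z}$
satisfies (\ref{W}), and it belongs to $\mathcal{W}$ when $\rho\leq1/4$. Also
by (\ref{W}), $\sum_{r}(1-z_{r})w_{r}=N-d^{2}/\Vert\bs{c}\Vert^{2}$ for all
$\bs{w}\in\mathcal{W}$. Hence Lemma \ref{Lem} applies with probability tending
to one, and $\Vert\widetilde{\bs{w}}-\bs{1}-\bs{z}\Vert\toP0$. Together with
(\ref{zlim}), this gives
\begin{equation}
\max_{r}|\widetilde{w}_{r}-1|\toP0,\qquad\Vert\widetilde{\bs{w}}-\bs{1}
\Vert^{2}=\Vert\bs{z}\Vert^{2}+o_{p}(1). \label{wlim}
\end{equation}

Finally, Taylor's formula for $\phi$ at $1$ shows that
\[
\psi(w):=\frac{2}{\phi''(1)}\big\{w\phi(1/w)+\phi'(1)(w-1)\big\}=(w-1)^{2}
\{1+o(1)\}\quad\text{as }w\rightarrow1.
\]
Since $\sum_{r}(\widetilde{w}_{r}-1)=0$, definition (\ref{T}) says that
$T_{\phi}(\delta_{0})=\sum_{r}\psi(\widetilde{w}_{r})$. By the first part of
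(\ref{wlim}) the expansion holds uniformly in $r$, and therefore
\[
T_{\phi}(\delta_{0})=\Vert\widetilde{\bs{w}}-\bs{1}\Vert^{2}\{1+o_{p}
(1)\}=\Vert\bs{z}\Vert^{2}+o_{p}(1)\toL\chi_{1}^{2}.\quad\rule{0.5em}{0.5em}
\]

\end{document}
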